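# Solve Complexity of Learning Ellipsoidal Operating Reserve Requirements from Dispatch Duals under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end reserve learning shapes an ellipsoidal uncertainty set by repeatedly solving a dispatch problem and reading its shadow prices. This paper bounds the number of solves that this takes. Forecast errors follow a known Gaussian law in dimension $d$, there are $m\ge d\ge4$ reserve requirements, and the coverage level is fixed. The dispatch cost is finite, convex and nondecreasing in the requirements, and is seen only through its values and multipliers. A centered ellipsoid with the target coverage is $\epsilon$-optimal if it costs no more than any other such ellipsoid inflated by $\sqrt{1+\epsilon}$.

With $N=\min\{m,d^2\}$, every randomized method needs $\Omega(N\log(1+d/(N\epsilon)))-1$ solves in the worst case, even for linear programs. Deterministic methods achieve $O(1+\min\{d/\epsilon,\,N\log(1+1/\epsilon)\})$ solves, independently of prices and conditioning. The bounds agree up to constants when $\epsilon\ge d/N$, when $\epsilon\le(d/N)^2$, and at every accuracy when $m=O(d)$. Otherwise they differ by a factor $O(\log(2N/d))$.

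## 1 Introduction

Reserve requirements in security-constrained economic dispatch (SCED) can be derived from an ellipsoid that contains the forecast error with a prescribed probability. Shen, Chao, Lu and Jaillet [1] proposed choosing the shape of this ellipsoid to minimize dispatch cost. They observed that the multipliers of one SCED solve give a gradient with respect to the shape, so training can treat the solver as a black box.

The natural unit of training effort is then the solve. The experiment in [1] uses 200 solves to fit a 15-dimensional shape, but the analysis does not relate the number of solves to the quality of the result. General convex optimization suggests two possible scales: the $d(d+1)/2$ parameters of the shape, and the $\epsilon^{-2}$ iterations of a subgradient method. We show that, for Gaussian errors and accuracies $\epsilon\ge d/\min\{m,d^2\}$, the correct worst-case scale is $d/\epsilon$.

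### 1.1 Literature Review

Four lines of work bear on this question.

*A) Learned Uncertainty Sets.* The convergence theorem in [1] concerns the consistency of a gradient estimator. Wang, Van Parys and Stellato [2] characterize the accumulation points of an augmented Lagrangian method for a related model. Other work learns polyhedral conformal sets [3] or calibrates sets for power system decisions [4]. We know of no lower bound on the number of downstream solves in this literature.

*B) Oracle Complexity.* Nemirovski and Yudin [5] determined the complexity of nonsmooth convex minimization over boxes and balls. Braun, Guzmán and Pokutta [6] obtained tight randomized bounds through a string-guessing problem. Our inspection argument and nested linear pieces adapt theirs. Their bounds do not apply directly, because here the cost is monotone and the feasible set is a curved chance constraint. The new step is to embed many independent hard coordinates in the boundary of that constraint.

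*C) Ellipsoid Computation and Online Learning.* Khachiyan's rounding algorithm [7] has a $d/\epsilon$ term in its iteration count, and Li et al. [8] give high-accuracy methods in a leverage-score model. Both optimize volume under explicitly given constraints. Our procedure uses the regularized-leader scheme, applied to matrix problems in [9], and the idea that curved feasible sets permit fast rates [10]. Our high-accuracy bound borrows the homothety argument of Blum and Kalai [11].

*D) Gaussian Geometry.* The logarithmic convexity of the coverage constraint is a special case of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [12]. We include its short proof for ellipsoids.

### 1.2 Contribution and Organization

**Main contribution.** Under the assumptions of Section 2:

- **Lower bound.** We construct linear dispatch programs on which every randomized method needs $\Omega(N\log(1+d/(N\epsilon)))-1$ solves. This limits every possible redesign of the static training loop in [1] that keeps its access to the solver.
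- **Training procedure.** We give a method that reaches accuracy $O(d/T)$ after $T$ solves. It meets the Gaussian coverage constraint exactly at every iterate and needs no Lipschitz constant.
- **High accuracy.** Cutting planes in suitable coordinates need $O(1+N\log(1+1/\epsilon))$ solves. This completes the picture up to constants when $m=O(d)$.

**Organization.** Section 2 defines the model and states the main theorem. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 discusses scope. Supporting proofs are in the appendices.

## 2 Reserve Learning with a Dispatch Oracle

This section specifies the admissible ellipsoids, the information returned by a solve, and the accuracy criterion. Throughout, $\tau\in(0,1)$ is fixed. Positive constants $c,C$ depend only on $\tau$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the sum of singular values.

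### 2.1 Covering Ellipsoids and the Dispatch Value

**Assumption 1 (Gaussian Errors).** The error $U\in\mathbb R^d$ is centered Gaussian with known nonsingular covariance. The nonzero exposure vectors $w_1,\dots,w_m$ are known.

After whitening, $U$ is standard normal. An invertible matrix $L$ describes the ellipsoid $\{u:\|L^{-1}u\|\le1\}$, with the radius absorbed into $L$. Its reserve requirements are
$$R_j(L)=\|L^\top w_j\|,\qquad j=1,\dots,m.$$
For $M\succ0$, let $q(M)$ be the $\tau$-quantile of $U^\top MU$. The *covering* ellipsoids, those with probability at least $\tau$, form the set
$$\mathcal F=\{L:\ q((LL^\top)^{-1})\le1\}.$$

**Assumption 2 (Dispatch Oracle).** The dispatch cost $v:\mathbb R^m_+\to\mathbb R$ is convex and nondecreasing. A *solve* at any $R\in\mathbb R^m_+$ returns $v(R)$ and a nonnegative subgradient $\mu$. The learner has no other access to $v$.

In the model of [1], $v(R)$ is the optimal value of
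$$\min_{y\in\mathcal X}\{f(y):\ a_j(y)+R_j\le b_j,\ j=1,\dots,m\},\tag{1}$$
and $\mu$ is the vector of reserve shadow prices. Finiteness holds, for example, when shortfalls are priced. Write $V(L)=v(R(L))$.

### 2.2 Solve Complexity and Main Result

**Definition 1 (Accuracy).** A matrix $\hat L\in\mathcal F$ is *$\epsilon$-optimal* if
$$V(\hat L)\le V(\sqrt{1+\epsilon}\,L)\quad\text{for all }L\in\mathcal F.$$

This criterion ignores fixed energy costs and the units of price. If $v$ is positively homogeneous, as in all our hard instances, it reads $V(\hat L)\le\sqrt{1+\epsilon}\,\inf_{\mathcal F}V$.

Let $T^*(d,m,\epsilon)$ be the least $T$ with the following property. For every list of exposures, some randomized method makes at most $T$ solves and, for every dispatch oracle, returns an $\epsilon$-optimal matrix with probability at least $1/2$.

**Theorem 1 (Solve Complexity).** *Under Assumptions 1–2, let $m\ge d\ge4$, $\epsilon>0$ and $N=\min\{m,d^2\}$. Then*
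$$\boxed{\;cN\log\Big(1+\frac d{N\epsilon}\Big)-1\ \le\ T^*(d,m,\epsilon)\ \le\ 1+C\min\Big\{\frac d\epsilon,\ N\log\Big(1+\frac1\epsilon\Big)\Big\}.\;}$$
*The lower bound holds for linear programs of the form (1). The upper bound is attained by deterministic methods.*

**Corollary 2 (Matching Regimes).** *In the setting of Theorem 1, $1+T^*$ has the following order.*

| Regime | Order of $1+T^*$ |
|---|---|
| $\epsilon\ge d/N$ | $1+d/\epsilon$ |
| $\epsilon\le(d/N)^2$ | $N\log(1+1/\epsilon)$ |
| $m=O(d)$, any $\epsilon$ | $1+d\log(1+1/\epsilon)$ |

*In the last row the constants also depend on the bound on $m/d$. In all remaining cases the bounds on $1+T^*$ differ by a factor at most $C\log(2N/d)$.*

*Proof.* The three rows use, respectively, $\log(1+t)\ge t\log2$ for $t\le1$; $\log(1+\sqrt t)\ge\frac12\log(1+t)$; and $\log(1+t/\lambda)\ge\lambda^{-1}\log(1+t)$ for $\lambda\ge1$. If $(d/N)^2<\epsilon<d/N$, the bounds lie between $cN$ and $CN\log(2N/d)$. ∎

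### 2.3 Geometry of the Coverage Constraint

The function $q$ is homogeneous of degree one and depends only on the eigenvalues $x=(x_1,\dots,x_d)$ of $M$. We also write it as $q(x)$.

**Lemma 3 (Quantile Geometry).** *The function $q$ is smooth. There are constants $0<b\le1\le B$, depending only on $\tau$, such that in every dimension:*

*(a) $u\mapsto\log q(e^{u_1},\dots,e^{u_d})$ is convex;*

*(b) $b\le\partial_iq(x)\le B$ for all $i$ and $x$;*

*(c) the symmetric positive definite members of $\mathcal F$ form a convex set.*

*Proof.* See Appendix A. ∎

Euler's identity and Weyl's eigenvalue monotonicity turn part (b) into
$$b\operatorname{tr}M\le q(M)\le B\operatorname{tr}M,\qquad q(M+E)\le q(M)+B\operatorname{tr}E\quad(E\succeq0).\tag{2}$$
Let $\rho_k$ be the radius of the covering ball in $\mathbb R^k$. By (2), $bk\le\rho_k^2\le Bk$.

**Lemma 4 (Comparison with the Ball).**

*(a) If $L\in\mathcal F$ and $e_1,\dots,e_k$ are orthonormal, then $\frac1k\sum_j\|L^\top e_j\|\ge\rho_k$.*

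*(b) If $k\ge2$ and $H$ is a symmetric $k\times k$ matrix with $\operatorname{tr}H=0$ and $\|H\|\le1/(12B)$, then*
$$q((I+H)^{-1})\le\rho_k^2\big(1+20B\operatorname{tr}(H^2)/k\big).$$

*(c) Suppose that $v$ is continuous and all exposures affecting it lie in a subspace. Then $\inf_{\mathcal F}V$ is at most the cost of any covering ellipsoid for the Gaussian marginal on that subspace.*

*Proof.* See Appendix A. ∎

Part (b) drives the lower bound. A small deformation of the ball changes individual requirements to first order, while coverage is restored at a second-order price.

## 3 Lower Bounds

The hard costs are maxima of nonnegative linear forms, called *pieces*:
$$v(R)=\max_{\mu\text{ present}}\langle\mu,R\rangle .$$
This is the value of the linear program
$$\min\{r_0:\ r\ge R,\ r_0\ge\langle\mu,r\rangle\text{ for all present }\mu\},$$
which has the form (1). In dispatch terms, each piece is a constraint through which zonal reserves draw on one shared capacity.

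### 3.1 Information Revealed by One Solve

Fix a finite ordered list of pieces and independent hidden bits. Each piece is present exactly when certain bits take prescribed values, and at least one piece is always present. The oracle returns the first present piece that attains the maximum. After some bits have been inspected, call a piece *live* if it is consistent with them.

To answer a query $R$, take the first live piece that maximizes $\langle\mu,R\rangle$. If it is known to be present, return it. Otherwise inspect a bit on which it depends and repeat. All present pieces are live, so this procedure gives the oracle's answer.

**Lemma 5 (Inspection Bound).** *Suppose that whenever this procedure inspects a bit, it is the only uninspected bit of the selected piece, and it takes the required value with probability at least $p$. Run a method with $T$ solves, and treat the requirements $R(\hat L)$ of its output as one more query. Then the number $\mathcal I$ of inspected bits satisfies $\mathbb E\mathcal I\le(T+1)/p$. At the end,*
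$$V(\hat L)\ge\langle\mu,R(\hat L)\rangle\quad\text{for every live piece }\mu .$$

*Proof.* Given the history, the uninspected bits keep their original law. Each inspection therefore ends the current query with conditional probability at least $p$, so each query uses at most $1/p$ inspections in expectation. The last answer is maximal among all live pieces. ∎

### 3.2 Hidden Binding Zones

**Proposition 6 (Low Accuracy).** $T^*+1\ge \dfrac{b}{256B}\cdot\dfrac d{1+\epsilon}$.

*Proof.* Suppose that $T+1$ is smaller than the right side, and put $p=16(T+1)/d<1$. Let $w_1,\dots,w_d$ be the standard basis. Other exposures do not enter the cost. Include each $j\le d$ in a set $S$ independently with probability $p$, and let
$$v(R)=\max\{0,\max_{j\in S}R_j\}.$$

By Lemma 5 and Markov's inequality, with probability at least $3/4$ we have both $\mathcal I\le d/2$ and $|S|\le128(T+1)$. On this event at least $d/2$ zones are uninspected, and each has $R_j(\hat L)\le V(\hat L)$. If $\hat L\in\mathcal F$, Lemma 4(a) gives $V(\hat L)^2\ge bd/2$. In particular $S$ is nonempty, and Lemma 4(c) gives
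$$(\inf_{\mathcal F}V)^2\le\rho_{|S|}^2\le128B(T+1).$$
The ratio of the two squared costs exceeds $1+\epsilon$. Hence some fixed $S$ makes the method fail with probability at least $3/4$. ∎

A method that has not located the binding zones must hedge most zones equally well. It then pays for dimensions that the best ellipsoid ignores.

### 3.3 Hidden Trade-Offs between Exposures

Higher accuracy calls for more than $d$ requirements that can be adjusted independently. Two orthonormal bases of $\mathbb R^k$ are *mutually unbiased* if $\langle w,w'\rangle^2=1/k$ whenever $w$ and $w'$ come from different bases. If $k\ge4$ is a power of $4$, then $\mathbb R^k$ has $k/2+1$ pairwise mutually unbiased bases [13].

Let $k$ be the largest power of $4$ not exceeding $d$, and put $J_{\max}=\min\{\lfloor m/k\rfloor,k/2\}$. Then
$$k>d/4,\qquad N/32\le J_{\max}k\le N.\tag{3}$$

**Proposition 7 (High Accuracy).** *Let $1\le J\le J_{\max}$ and $K\ge1$ be integers. If $\epsilon\le144^{-K}/(1200BJ)$, then $T^*+1>JkK/32$.*

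*Proof.* Suppose that $T+1\le JkK/32$. Set
$$\eta=\frac{12^{-K}}{240BJ},\qquad\gamma=\tfrac12\eta\,12^{-K},$$
so that $\epsilon\le2\gamma/5$.

**Step 1 (Instance).** Take as exposures the vectors of $J$ mutually unbiased bases of $\mathbb R^k\subseteq\mathbb R^d$. Other exposures do not enter the cost. Split each basis into pairs $(w_i^+,w_i^-)$, giving $Jk/2$ pairs. For pair $i$, write
$$s_i=\tfrac12(R_i^++R_i^-),\qquad y_i=\tfrac12(R_i^+-R_i^-).$$
Draw independent uniform signs $\xi_{i,1},\dots,\xi_{i,K}$, and let $\beta_{i,l}=\eta\sum_{r=1}^l3^{-r}\xi_{i,r}$, with $\beta_{i,0}=0$. The present pieces are $\phi_{i,0}=s_i$ and
$$\phi_{i,l}=s_i+4^{-l}\Big[\tfrac12\eta3^{-l}s_i-\xi_{i,l}(y_i-\beta_{i,l-1}s_i)\Big],\qquad1\le l\le K.$$
Since $|\beta_{i,l}|\le\eta/2$, their coefficients are nonnegative. List the pieces arising from all possible sign strings in order of increasing level $l$.

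**Step 2 (Signs are inspected in order).** Suppose that exactly the first $l-1$ signs of pair $i$ have been inspected, where $l\le K$. Put $\Delta=|y_i-\beta_{i,l-1}s_i|$. The larger of the two live pieces of level $l$ has value
$$s_i+4^{-l}\big(\tfrac12\eta3^{-l}s_i+\Delta\big).\tag{4}$$
For any live piece of this pair at a level $l'>l$,
$$|\beta_{i,l'-1}-\beta_{i,l-1}|+\tfrac12\eta3^{-l'}\le\tfrac32\eta3^{-l}.$$
Its value is therefore at most $s_i+4^{-l-1}(\frac32\eta3^{-l}s_i+\Delta)$, which does not exceed (4). So the procedure never selects a piece with two uninspected signs, and Lemma 5 applies with $p=1/2$.

**Step 3 (The output is costly).** Markov's inequality gives $\mathcal I\le JkK/4$ with probability at least $3/4$. In that event at least half of the pairs have an uninspected sign. At the output, these pairs satisfy $(1+\gamma)s_i\le V(\hat L)$ by (4), and all pairs satisfy $s_i\le V(\hat L)$. If $\hat L\in\mathcal F$, Lemma 4(a), applied to each basis, shows that the average of the $s_i$ is at least $\rho_k$. Hence
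$$V(\hat L)\ge\rho_k\frac{2+2\gamma}{2+\gamma}\ge\rho_k(1+\gamma/3).\tag{5}$$

**Step 4 (A cheaper ellipsoid exists).** Put $\beta_i=\beta_{i,K}$ and $h_i=2\beta_i/(1+\beta_i^2)$, so $|h_i|\le\eta$. Define
$$H=\sum_ih_i\big(w_i^+w_i^{+\top}-w_i^-w_i^{-\top}\big).$$
In the quadratic form $w_i^{\pm\top}Hw_i^\pm$, other pairs of the same basis contribute zero by orthogonality. Pairs of other bases contribute $1/k-1/k=0$. Therefore
$$w_i^{\pm\top}Hw_i^\pm=\pm h_i,\qquad\operatorname{tr}H=0,\qquad\|H\|\le J\eta,\qquad\operatorname{tr}H^2=2\sum_ih_i^2\le Jk\eta^2 .$$
Let $\rho^2=q((I+H)^{-1})$. Lemma 4(b) gives
$$\rho\le\rho_k(1+10BJ\eta^2)=\rho_k(1+\gamma/12).$$
The ellipsoid $\rho(I+H)^{1/2}$ is covering in $\mathbb R^k$ and has requirements
$$R_i^\pm=\rho\,\frac{1\pm\beta_i}{\sqrt{1+\beta_i^2}}.$$
Thus $s_i\le\rho$ and $y_i=\beta_is_i$. Since $\xi_{i,l}(\beta_i-\beta_{i,l-1})\ge\frac12\eta3^{-l}$, every present piece is at most $\rho$. By Lemma 4(c),
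$$\inf_{\mathcal F}V\le\rho_k(1+\gamma/12).\tag{6}$$

The ratio of (5) to (6) is at least $1+\gamma/5>\sqrt{1+\epsilon}$. Hence some fixed choice of signs makes the method fail with probability at least $3/4$. ∎

Each pair hides the most economical way to split reserve between two exposures. The coverage constraint allows all these splits to be realized together, but a solve reveals only two new signs on average.

### 3.4 Proof of the Lower Bound in Theorem 1

Let $\epsilon_1=1/(144\cdot1200B)$.

- If $\epsilon>\epsilon_1$, Proposition 6 gives $T^*+1\ge cd/\epsilon$.
- If $\epsilon_1/J_{\max}<\epsilon\le\epsilon_1$, Proposition 7 with $K=1$ and $J=\lfloor\epsilon_1/\epsilon\rfloor$ gives the same bound.

These cases are complete because $d/\epsilon\ge N\log(1+d/(N\epsilon))$.

If $\epsilon\le\epsilon_1/J_{\max}$, take $J=J_{\max}$ and $K=1+\lfloor\log_{144}(\epsilon_1/(J\epsilon))\rfloor$. Proposition 7 and (3) give $T^*+1\ge cNK$. Also
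$$\frac d{N\epsilon}\le\frac4{J\epsilon}\le\frac{4\cdot144^K}{\epsilon_1},$$
so $K\ge c\log(1+d/(N\epsilon))$. ∎

## 4 Training Procedure

This section shows that the rate $d/T$ is attainable. The method accumulates past shadow prices into a cost model. It then tests a modification of the model's best ellipsoid, shortening the axes on which the model puts little weight.

### 4.1 Shape Training from Accumulated Prices

Let $\psi(z)=(e^z-1)/z$ and $\alpha_t=\sqrt{b(t+d)/2}$.

**Algorithm 1.** Set $\Lambda_1(L)=\|L\|_*$. For $t=1,\dots,T$:

- **Phase A (Model fit).** Let $\Psi_t=\min_{\mathcal F}\Lambda_t$, attained at a symmetric positive definite $\bar L_t$. In an eigenbasis, write $\bar L_t=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$. Set
$$x_i=a_i^{-2},\qquad n_i=\Psi_t\,x_i\,\partial_iq(x),\qquad z_i=\alpha_t/n_i .$$
- **Phase B (Calibration and solve).** Set
$$\tilde L_t=\operatorname{diag}\big(a_i/\psi(z_i)\big),\qquad\omega_t=q(\tilde L_t^{-2})^{1/2},\qquad L_t=\omega_t\tilde L_t .$$
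Solve the dispatch at $R(L_t)$ and obtain $\mu^t$. If $\mu^t=0$, return $L_t$, which is optimal.
- **Phase C (Model update).** Set
$$\ell_t(L)=\frac{\langle\mu^t,R(L)\rangle}{\langle\mu^t,R(\tilde L_t)\rangle},\qquad\Lambda_{t+1}=\Lambda_t+\alpha_t\ell_t .$$

Return the $L_t$ with the least observed cost.

Every $L_t$ has coverage exactly $\tau$. The minimum in Phase A exists because $\Lambda_t$ is coercive and, by (2), members of $\mathcal F$ have singular values at least $\sqrt b$. Right multiplication by an orthogonal matrix changes neither $\Lambda_t$ nor coverage, so the minimizer can be taken symmetric positive definite. Phase A is then a convex program by Lemma 3(c), and it uses no dispatch solve.

### 4.2 Gain from One Solve

**Lemma 8 (One-Step Gain).** *For any nonzero $\mu^t\ge0$,*
$$n_i^3\ge b\Psi_t\quad\text{for all }i,\qquad\Psi_{t+1}\ge\Psi_t+\alpha_t .$$

*Proof.* Drop the index $t$, work in the eigenbasis, and write $\Lambda(L)=\|L\|_*+\sum_jp_j\|L^\top w_j\|$ with $p_j\ge0$. By homogeneity $q(x)=1$, so $\sum_in_i=\Psi$. The gradient of a symmetric convex function is ordered like its argument. Lemma 3(a) therefore gives $n_1\ge\dots\ge n_d>0$.

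**Step 1 (Stationarity).** The matrix $\bar L$ minimizes the scale-invariant function $\Lambda(L)\,q((LL^\top)^{-1})^{1/2}$. The gradient of $q$ at a diagonal matrix is diagonal, by sign symmetry. Differentiating along $\bar L(I+sH)$ for arbitrary $H$ gives
$$\bar L+\sum_jp_j\|\bar Lw_j\|\,u_ju_j^\top=\operatorname{diag}(n),\qquad u_j=\frac{\bar Lw_j}{\|\bar Lw_j\|}.\tag{7}$$
In particular $n_i\ge a_i$. Since also $n_i\ge b\Psi/a_i^2$, we obtain $n_i^3\ge b\Psi$.

**Step 2 (A matrix minorant).** Scale $\mu$ so that $\langle\mu,R(\tilde L)\rangle=1$. Define
$$\tilde u_j=\frac{\tilde Lw_j}{\|\tilde Lw_j\|},\qquad P=\sum_j\mu_j\|\tilde Lw_j\|\,\tilde u_j\tilde u_j^\top .$$
Then $P\succeq0$ and $\operatorname{tr}P=1$. Put
$$A=I+\sum_jp_jw_ju_j^\top+\alpha\sum_j\mu_jw_j\tilde u_j^\top .$$
The triangle inequality gives $\Lambda(L)+\alpha\ell(L)\ge\|L^\top A\|_*$ for every $L$. By (7) and the choice of $\psi$,
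$$A=\bar L^{-1}\operatorname{diag}(n)+\alpha\tilde L^{-1}P=\operatorname{diag}(n_i/a_i)\,(I+DP),\qquad D=\operatorname{diag}(e^{z_i}-1).$$

**Step 3 (Leading minors).** Let the subscript $[k]$ denote the leading $k\times k$ block. The matrix $D_{[k]}P_{[k]}$ is similar to a positive semidefinite matrix. Hence
$$\log\det(I+D_{[k]}P_{[k]})\ge\log\Big(1+\sum_{i\le k}P_{ii}(e^{z_i}-1)\Big)\ge\sum_{i\le k}P_{ii}z_i ,$$
where the last step is Jensen's inequality with $\sum_{i\le k}P_{ii}\le1$.

Fix $L\in\mathcal F$, with singular values $a_1'\le\dots\le a_d'$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $L^\top A$. The product of the $k$ largest singular values is the norm of the $k$-th exterior power. It is therefore submultiplicative and bounds every $k\times k$ minor. Applying this to $A=L^{-\top}(L^\top A)$ gives $|\det A_{[k]}|\le\prod_{i\le k}\sigma_i/a_i'$. Thus, for every $k$,
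$$\sum_{i\le k}\log\frac{\sigma_i}{n_i}\ \ge\ \sum_{i\le k}\Big(\log\frac{a_i'}{a_i}+P_{ii}z_i\Big).\tag{8}$$

**Step 4 (Combine).** Multiply (8) by $n_k-n_{k+1}\ge0$, where $n_{d+1}=0$, and sum over $k$. Using $y-1\ge\log y$ and $n_iz_i=\alpha$,
$$\|L^\top A\|_*-\Psi\ \ge\ \sum_in_i\log\frac{\sigma_i}{n_i}\ \ge\ \sum_in_i\log\frac{a_i'}{a_i}+\alpha .$$
The tangent inequality for the convex function in Lemma 3(a) gives
$$0\ge\log q\big((a')^{-2}\big)\ge-\frac2\Psi\sum_in_i\log\frac{a_i'}{a_i}.$$
So $\Lambda(L)+\alpha\ell(L)\ge\Psi+\alpha$ on $\mathcal F$. ∎

The shortening in Phase B offsets the second-order loss from re-optimizing the model. No error term accumulates, and this keeps logarithmic factors out of the rate.

### 4.3 Convergence Rate

**Proposition 9 (Rate).** *For any nonzero nonnegative vectors $\mu^1,\dots,\mu^T$ supplied to Algorithm 1 and any $L^*\in\mathcal F$,*
$$\kappa:=\min_{t\le T}\frac{\langle\mu^t,R(L_t)\rangle}{\langle\mu^t,R(L^*)\rangle}\le\sqrt{1+Cd/T}.$$
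*Consequently, under Assumptions 1–2, the output is $(Cd/T)$-optimal.*

*Proof.* **Step 1 (Calibration is cheap).** Lemma 4(a) gives $\Psi_1=d\rho_d$, so $b\Psi_1\ge(bd)^{3/2}\ge\alpha_1^3$. Also
$$\alpha_{t+1}^3-\alpha_t^3\le\tfrac34b\,\alpha_{t+1}\le b\alpha_t .$$
By Lemma 8 and induction, $b\Psi_t\ge\alpha_t^3$ for all $t$. It follows that $z_i\le1$ and $x_iz_i\le\alpha_t/(b\Psi_t)\le\alpha_t^{-2}$. Since $\psi(z)^2\le1+2z$ on $(0,1]$, inequality (2) gives
$$\omega_t^2\le1+2Bd/\alpha_t^2 .$$
Put $W=\sum_{t\le T}\alpha_t$ and $\Omega=\sum_{t\le T}\alpha_t\omega_t$. Summation yields
$$cT\sqrt{T+d}\le W\le CT\sqrt{T+d},\qquad\Omega\le W\Big(1+\frac{Cd}{T+d}\Big).\tag{9}$$

**Step 2 (Comparison).** Let $M^*=(L^*L^{*\top})^{-1}$. For $\eta,\delta>0$, set
$$M'=\eta M^*+\delta I,\qquad L'=q(M')^{1/2}(M')^{-1/2}\in\mathcal F .$$
Then $\|L'\|_*\le d\sqrt{q(M')/\delta}$ and $R(L')\le\sqrt{q(M')/\eta}\,R(L^*)$. By the definition of $\kappa$, $\ell_t(L^*)\le\omega_t/\kappa$. Lemma 8 now gives
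$$\Psi_1+W\le\Lambda_{T+1}(L')\le\sqrt{q(M')}\Big(\frac d{\sqrt\delta}+\frac\Omega{\kappa\sqrt\eta}\Big).\tag{10}$$

**Step 3 (Many solves).** Take $\eta=1$ and $\delta=1/T$, so $q(M')\le1+Bd/T$ by (2). Dividing (10) by $W$ and using (9),
$$1\le\sqrt{1+Bd/T}\,\Big(\frac{Cd}T+\frac{1+Cd/T}\kappa\Big).$$
This proves the bound when $T\ge C_1d$, for a sufficiently large constant $C_1$.

**Step 4 (Few solves).** Suppose that $T<C_1d$. Then $u=W/\Psi_1$ satisfies $cT/d\le u\le C$. Take $\delta=\rho_d^{-2}$ and $\eta=bu/B$. By (2), $q(M')\le1+B\eta/b=1+u$. Since $d/\sqrt\delta=\Psi_1$ and $\sqrt{1+u}\le1+u/2$, inequality (10) gives
$$\frac W2\le\frac{\sqrt{1+u}\;\Omega}{\kappa\sqrt\eta}.$$
Hence $\kappa^2\le Cd/T$.

Finally, let $\kappa_T=\sqrt{1+Cd/T}$, and let $t$ attain the minimum defining $\kappa$. The subgradient inequality gives
$$V(\kappa_TL^*)\ge V(L_t)+\langle\mu^t,\kappa_TR(L^*)-R(L_t)\rangle\ge V(L_t).\qquad∎$$

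### 4.4 High-Accuracy Training

**Proposition 10 (Cutting Planes).** *Under Assumptions 1–2, for $0<\epsilon\le1$, a deterministic method finds an $\epsilon$-optimal matrix with at most $C\min\{m\log(1+1/\epsilon),\,d^2\log(2d/\epsilon)\}$ solves.*

*Proof.* See Appendix B. ∎

*Proof of the upper bound in Theorem 1.* Proposition 9 gives $1+Cd/\epsilon$ solves. If $\epsilon\ge d/N$, this is also at most $1+CN\log(1+1/\epsilon)$. If $\epsilon<d/N$, apply Proposition 10. When $N=d^2$ in this case, we have $\epsilon<1/d$, so $\log(2d/\epsilon)\le C\log(1+1/\epsilon)$. ∎

## 5 Discussion

### 5.1 Implications for Dual-Based Training

The static algorithm of [1] sees the dispatch only through its multipliers. The lower bound therefore applies to the cost of its learned shape at the exact coverage radius, whatever the step sizes, bandwidth or sample size. Acceleration and randomization cannot remove the dependence on $d/\epsilon$ in the range $\epsilon\ge d/N$.

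The upper bound shows that the number of shape parameters overstates the difficulty. Any fixed accuracy is reached in $O(d)$ solves, however many reserve requirements there are.

### 5.2 Limitations and Extensions

**Non-Gaussian Errors.** Suppose the known error law has a quantile function $q_U$ with $q/\lambda\le q_U\le\lambda q$. Run Algorithm 1 with $q$, but rescale each queried ellipsoid to its true coverage radius. Proposition 9 allows arbitrary multipliers, so the result is $\epsilon$-optimal with $1+\epsilon=\lambda^2(1+Cd/T)$. By Markov's inequality and the Carbery–Wright inequality of Appendix A, this covers every centered log-concave law with identity covariance, with $\lambda$ depending only on $\tau$. We do not prove convergence to the optimum for such laws.

**Scope of the Lower Bound.** The bound is a worst case over the general model (1), and its instances use shared constraints. Particular zonal systems may be easier. A method that reads the constraint matrix is outside the model. The constants are not optimized and give no useful numerical bound for the 118-bus experiment of [1].

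**Cost Measure.** We count solves only. Arithmetic cost and the estimation of the error law are not addressed.

**Remaining Gap.** When $N/d$ is unbounded and $(d/N)^2<\epsilon<d/N$, our bounds can differ by a logarithmic factor. We have not determined the exact order throughout that range.

## 6 Conclusion

For known Gaussian errors and black-box convex dispatch, learning an $\epsilon$-optimal reserve ellipsoid takes $\Theta(1+d/\epsilon)$ solves in the worst case, up to an additive constant, when $\epsilon\ge d/N$. It takes $\Theta(N\log(1+1/\epsilon))$ solves when $\epsilon\le(d/N)^2$. The curvature of the coverage constraint governs both sides of the first result. It limits how many trade-offs a dispatch problem can hide at a given accuracy, and it allows accumulated shadow prices to resolve them at the same rate.

## Appendix A. Proofs of the Geometric Lemmas

We use two standard results. Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. The Carbery–Wright inequality [15] states that, for a log-concave vector $Z$ and a nonzero polynomial $p$ of degree at most two,
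$$\mathbb P\big(|p(Z)|\le t\,(\mathbb Ep(Z)^2)^{1/2}\big)\le C_0\sqrt t,$$
where $C_0$ is an absolute constant.

*Proof of Lemma 3.* Let $G$ be the $\chi^2_d$ distribution function and let $\theta$ be uniform on the unit sphere. Then $\mathbb P(U^\top MU\le s)=\mathbb E\,G(s/\theta^\top M\theta)$. This is smooth in $(s,M)$ with positive derivative in $s$, so $q$ is smooth.

(a) The variables $\zeta_i=\log U_i^2$ are independent, with log-concave density proportional to $\exp(\zeta/2-e^\zeta/2)$. The set $\{(u,\zeta):\sum_ie^{u_i+\zeta_i}\le1\}$ is convex. By Prékopa's theorem, $\{u:q(e^u)\le1\}$ is convex. The epigraph of $\log q(e^u)$ is the preimage of this set under $(u,t)\mapsto u-t\mathbf 1$, so it is convex.

(b) Let $F,f$ be the distribution function and density of $S=\sum_ix_iU_i^2$. Let $F_i,f_i$ be those of $S+x_i\chi$, where $\chi\sim\chi_2^2$ is independent of $U$. Comparing Laplace transforms gives
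$$\partial F(s)/\partial x_i=-f_i(s),\qquad F_i(s)=\mathbb E[U_i^2;\,S\le s].$$
Hence $\partial_iq=f_i(q)/f(q)$. Both $F$ and $F_i$ are distribution functions of convex functions of Gaussian vectors, so both are log-concave by Prékopa's theorem.

For the lower bound, log-concavity gives $f(s)\ge f(q)F(s)/\tau$ for $s\le q$. Therefore
$$f_i(q)=\mathbb Ef(q-x_i\chi)\ge f(q)F_i(q)/\tau .$$
Among events of probability $\tau$, the integral of $U_i^2$ is smallest on $\{|U_i|\le\rho_1\}$. Thus $F_i(q)\ge b\tau$, where $b=\mathbb E[U_1^2\mid|U_1|\le\rho_1]\in(0,1]$. This proves $\partial_iq\ge b$.

For the upper bound, put $\sigma=\|x\|$, so that $\operatorname{Var}S=2\sigma^2$. Let $q'$ be the $(1+\tau)/2$-quantile of $S$. Chebyshev's inequality gives $q'-q\le C\sigma$. Concavity of $\log F$ then gives
$$f(q)\ge\frac{\tau}{q'-q}\log\frac{1+\tau}{2\tau}\ge\frac c\sigma .$$
The Carbery–Wright inequality, applied to $S+x_i\chi-q$, provides $c'>0$ depending only on $\tau$ such that
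$$F_i(q)-F_i(q-c'\sigma)\le b\tau/2\le F_i(q)/2 .$$
Concavity of $\log F_i$ yields $f_i(q)\le(\log2)/(c'\sigma)$. Hence $\partial_iq\le B$, and we may take $B\ge1$.

(c) The function in (a) is convex and increasing, and $-2\log a_i$ is convex. So the symmetric set $\{a>0:q(a^{-2})\le1\}$ is convex. By Ky Fan's inequalities, the eigenvalues of a convex combination of symmetric matrices are majorized by the same combination of their ordered eigenvalues. They therefore lie in the convex hull of its permutations, which proves the claim. ∎

*Proof of Lemma 4.* (a) The projection of the ellipsoid onto the span of the $e_j$ has Gaussian measure at least $\tau$. Its shape matrix is $Q=(e_i^\top LL^\top e_j)_{i,j}$. A centered ball has the largest Gaussian measure among sets of its volume, so $\det Q\ge\rho_k^{2k}$. Hadamard's inequality and the arithmetic–geometric mean inequality finish the proof.

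(b) Let $M=(I+H)^{-1}$, $\bar m=\operatorname{tr}M/k$, $Y=M/\bar m-I$ and $h=\operatorname{tr}(H^2)/k$. Elementary bounds on the eigenvalues give
$$1\le\bar m\le1+2h,\qquad\operatorname{tr}Y=0,\qquad\|Y\|\le3\|H\|\le\frac1{4B},\qquad\operatorname{tr}Y^2\le4kh .$$
Put $\delta=4B\operatorname{tr}(Y^2)/k\le1$. We show that $q(I+Y)\le\rho_k^2(1+\delta)$.

Let $\bar G$ be the $\chi_k^2$ survival function. For $k\ge2$ it is log-concave, and its hazard rate $\lambda$ at $\rho_k^2$ lies in $(0,1/2]$. Put $y=\theta^\top Y\theta$, with $\theta$ uniform on the sphere of $\mathbb R^k$, and $s=\lambda\rho_k^2(1+\delta)\le Bk$. Using $1/(1+y)\ge1-y$ and the tangent bound for $\log\bar G$,
$$\mathbb P\big(U^\top(I+Y)U>\rho_k^2(1+\delta)\big)=\mathbb E\,\bar G\Big(\frac{\rho_k^2(1+\delta)}{1+y}\Big)\le(1-\tau)\,e^{-\lambda\rho_k^2\delta}\,\mathbb Ee^{sy}.$$
Jensen's inequality over the radius of $U$ gives
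$$\mathbb Ee^{sy}\le\mathbb Ee^{sU^\top YU/k}=\det(I-2sY/k)^{-1/2}\le\exp\big(2s^2\operatorname{tr}(Y^2)/k^2\big).$$
The last step uses $\operatorname{tr}Y=0$ and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Since $s^2\le2\lambda\rho_k^2Bk$, the exponent is at most $\lambda\rho_k^2\delta$. The probability is therefore at most $1-\tau$, as required. Finally, $h\le1/144$ gives
$$q(M)\le\rho_k^2(1+2h)(1+16Bh)\le\rho_k^2(1+20Bh).$$

(c) Inflate the given ellipsoid by $1+\delta$, so that its probability exceeds $\tau$. Adding sufficiently long axes in the orthogonal complement produces a member of $\mathcal F$ whose relevant requirements are $1+\delta$ times the original ones. Let $\delta\to0$. ∎

## Appendix B. Proof of the Cutting-Plane Bound

We use the center-of-gravity method [5] in the following form. Let $X$ be a convex set with a log-concave probability density, and let $\nu$ be the corresponding measure. Let $x\mapsto R(x)$ have differentiable convex components, with each $R(x)$ dominating $R(L_x)$ for some $L_x\in\mathcal F$. Suppose that for every $L^*\in\mathcal F$,
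$$\nu\{x:\ R(x)\le\sqrt{1+\epsilon}\,R(L^*)\}\ge e^{-A}.\tag{11}$$
Then $3A+1$ solves suffice.

To see this, query the barycenter $x_t$ of $\nu$ restricted to the current set. The solve yields a subgradient of the convex function $v\circ R$. If it is zero, $x_t$ is optimal. Otherwise discard the half-space through $x_t$ on which the subgradient certifies a cost at least $v(R(x_t))$.

Every half-space containing the barycenter of a log-concave density has probability at least $1/e$ [16]. After more than $3A$ steps the remaining measure is below $e^{-A}$, so some point of the set in (11) has been discarded. At that step $V(L_{x_t})\le v(R(x_t))\le V(\sqrt{1+\epsilon}\,L^*)$. The best query is therefore $\epsilon$-optimal.

It remains to verify (11) in two coordinate systems. Write $M^*=(L^*L^{*\top})^{-1}$.

**Reserve coordinates.** Define
$$\zeta_j(M)=\frac1{w_j^\top M^{-1}w_j}=\min\{u^\top Mu:\ w_j^\top u=1\}.$$
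This function is homogeneous and superadditive in $M$. Let $\mathcal Z$ be the set of positive vectors dominated by $\zeta(M)$ for some $M$ with $q(M)\le1$. It has nonempty interior and is bounded by (2). Take $X=\log\mathcal Z$ and $R_j(x)=e^{-x_j/2}$.

The set $X$ is convex. Indeed, write two feasible matrices as $M_0=GG^\top$ and $M_1=GDG^\top$ with $D$ diagonal, and put $M_t=GD^tG^\top$. Hölder's inequality gives $\zeta_j(M_t)\ge\zeta_j(M_0)^{1-t}\zeta_j(M_1)^t$. Applied to quadratic forms of the exterior powers of $M_t$, it also shows that the log-eigenvalues of $M_t$ are majorized by the corresponding convex combination of the ordered log-eigenvalues of $M_0$ and $M_1$. Lemma 3(a) then gives $q(M_t)\le1$.

Let $\nu$ be normalized Lebesgue measure on $\mathcal Z$. On $X$ its density is proportional to $e^{\sum_jx_j}$, which is log-concave. Put $\eta=b\epsilon/B$. By (2), $q(M^*+\eta M)\le1+\epsilon$ whenever $q(M)\le1$. Superadditivity gives
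$$\frac{\zeta(M^*)+\eta\mathcal Z}{1+\epsilon}\subseteq\mathcal Z .$$
Every point of this homothetic copy dominates $\zeta(M^*)/(1+\epsilon)$. Thus (11) holds with $A=m\log((1+\epsilon)/\eta)\le Cm\log(1+1/\epsilon)$.

**Matrix coordinates.** Put $r=2\sqrt{Bd/\epsilon}$, and let $X$ consist of the symmetric $L\in\mathcal F$ with $0\prec L\preceq rI$. It is convex by Lemma 3(c), and it has nonempty interior because $r>\rho_d$. Let $\nu$ be uniform on $X$. Define
$$L'=\sqrt{1+\epsilon/3}\,\Big(M^*+\frac\epsilon{3Bd}I\Big)^{-1/2}.$$
By (2), $L'\in X$ and $L'\succeq\sqrt b\,I$. Also $R(L')\le\sqrt{1+\epsilon/3}\,R(L^*)$.

Every $L\in X$ satisfies $R(L)\le(r/\sqrt b)R(L')$. With $\eta=\epsilon\sqrt b/(8r)$, convexity gives
$$R((1-\eta)L'+\eta L)\le(1+\epsilon/8)R(L')\le\sqrt{1+\epsilon}\,R(L^*).$$
Thus (11) holds with $A=\frac12d(d+1)\log(1/\eta)\le Cd^2\log(2d/\epsilon)$. ∎
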